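\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Ham}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm\,d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Necessary Conditions for Infinite Horizon Optimal Control Problems without a Bound on the Gradient of the Functional}
\author{Claude}
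\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite horizon control problems with a possibly divergent objective are studied under the overtaking and weakly overtaking criteria. Belyakov's necessary conditions put the gradient of the finite horizon functional in place of the adjoint variable, and require this gradient to be bounded. We remove this requirement and keep weakened forms of his other two hypotheses: perturbed trajectories are admissible, and the linearization estimates the functional from below, uniformly in the direction of perturbation. When all directions are allowed, the conditions obtained are the strongest possible at first order. A pair satisfies them if and only if it is optimal in some problem that has the same first-order data and meets these hypotheses. For the weak criterion this is true for every closed convex cone of directions. As a consequence we find the exact property of the gradient under which Belyakov's original inequalities are necessary. For controls that are not singular with respect to an abnormal multiplier, no such property is needed for the weak criterion. For the overtaking criterion none is needed in dimensions one and two, and there is a counterexample in dimension three.
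\end{abstract}

\section{Introduction}

On an infinite time interval the maximum principle comes without a boundary condition for the adjoint variable $\psi$, see \cite{Halkin}. The natural candidates
\begin{equation}
\lim_{t\to\infty}\psi(t)=0,\qquad \lim_{t\to\infty}\langle\psi(t),\hat x(t)\rangle=0,
\end{equation}
where $\hat x$ is the optimal trajectory, may fail \cite{Halkin,Kamihigashi,Shell}. Under growth assumptions, Aseev, Kryazhimskii and Veliov \cite{AK,AV} identify the adjoint variable by the Cauchy-type formula
\begin{equation}\label{eq:cauchy}
\psi(\tau)=\lim_{T\to\infty}\hat J_x(\tau,T).
\end{equation}
Here $\hat J_x(\tau,T)$ is the gradient of the payoff on $[\tau,T]$ with respect to the state at time $\tau$, the optimal control $\hat u$ being fixed.

Belyakov \cite[Proposition 3.1]{Belyakov} does not ask for this limit to exist. Let $\Delta\Ham(u,\tau,T)$ be the increment of the normal Hamiltonian when $\hat u(\tau)$ is replaced by $u$, with $\hat J_x(\tau,T)$ in place of $\psi(\tau)$. His conditions are
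\begin{equation}\label{eq:BW}
\liminf_{T\to\infty}\Delta\Ham(u,\tau,T)\le0
\end{equation}
for a weakly overtaking optimal control, and
\begin{equation}\label{eq:BO}
\limsup_{T\to\infty}\Delta\Ham(u,\tau,T)\le0
\end{equation}
for an overtaking optimal one. They rest on three hypotheses. Small perturbations of the state in all directions must give admissible trajectories, the linearization must estimate the functional from below for large $T$, and
\begin{equation}\label{eq:bound}
\limsup_{T\to\infty}|\hat J_x(\tau,T)|<\infty.
\end{equation}
The last hypothesis fails in very simple undiscounted problems. In one of them Belyakov observes that (\ref{eq:BO}) holds nevertheless \cite[Example 4.2]{Belyakov}, and his later sufficient conditions \cite{BelyakovSuff} do without (\ref{eq:bound}).

The closest later work is due to Khlopin \cite{Khlopin17,Khlopin23}. His conditions locate $\psi(t_0)$ by means of limits of gradients computed at nearby initial states, or convex hulls of such limits. They do not presuppose the estimate by the linearization. In \cite{Khlopin23} they are also stated for unbounded gradients and asymptotic constraints, and shown to be tight in an example. Inequality (\ref{eq:BO}) is derived in these papers when the gradients have a finite limit. Asymptotic constraints are also treated by Aseev \cite{Aseev23}.

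We determine what remains of (\ref{eq:BW}) and (\ref{eq:BO}) without (\ref{eq:bound}). The other two hypotheses are kept in a weaker form, Assumption~\ref{a}, which refers to a closed convex cone $C$ of perturbations. The setting of \cite{Belyakov} corresponds to $C=\R^n$.

Proposition~\ref{p:nec} gives necessary conditions for gradients of arbitrary growth. Proposition~\ref{p:conv} shows that, under this assumption, no stronger necessary conditions can be written in terms of the quantities that enter the maximum principle. This is proved for every $C$ in the weakly overtaking case, and for $C=\R^n$ in the overtaking case. For $C=\R^n$, Proposition~\ref{p:exact} then replaces (\ref{eq:bound}) by a semicontinuity property that is both sufficient and necessary for the conclusion of Belyakov's theorem. Proposition~\ref{p:nonsing} treats nonsingular controls, for which (\ref{eq:BW}) holds in every dimension $n$ and (\ref{eq:BO}) holds for $n\le2$. The examples show that these restrictions cannot be removed.

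\section{Statement of the problem}

Let $X\subset\R^n$ be open and let $U\subset\R^m$ be a nonempty Borel set. The problem is
\begin{align}
&\int_{t_0}^\infty g(x(t),u(t),t)\dd t\to\max_u,\label{eq:J}\\
&\dot x(t)=f(x(t),u(t),t),\quad x(t_0)=x_0\in X.\label{eq:dx}
\end{align}
The functions $f,g$ and their partial derivatives $f_x,g_x$ are measurable in $t$, continuous in $(x,u)$ for almost every $t$, and bounded on compact subsets of $X\times U\times[t_0,\infty)$. A \emph{control} is a measurable function that maps each bounded interval into a compact subset of $U$. It is \emph{admissible} if the solution of (\ref{eq:dx}) exists in $X$ for all $t\ge t_0$.

Write $J(u(\cdot),\xi,s,T)$ for the integral of $g$ over $[s,T]$ along the solution with $x(s)=\xi$. We fix an admissible pair $(\hat u,\hat x)$ and compare other controls with it through
$$\Delta J(T)=J(u(\cdot),x_0,t_0,T)-J(\hat u(\cdot),x_0,t_0,T).$$

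\begin{defn}
The control $\hat u$ is \emph{overtaking optimal} (OO) if every admissible control gives $\limsup_{T\to\infty}\Delta J(T)\le0$.
\end{defn}

\begin{defn}
The control $\hat u$ is \emph{weakly overtaking optimal} (WOO) if every admissible control gives $\liminf_{T\to\infty}\Delta J(T)\le0$.
\end{defn}

Since $\hat u$ can be changed on a null set, pointwise conditions such as (\ref{eq:BW}) and (\ref{eq:BO}) are understood, unless stated otherwise, \emph{for almost all $\tau$ and all $u\in U$}. The exceptional set does not depend on $u$.

\section{Optimality conditions}

Let $\Ham(x,u,t,\psi,\lambda)=\lambda g(x,u,t)+\langle\psi,f(x,u,t)\rangle$, and put
\begin{align*}
A(t)&=f_x(\hat x(t),\hat u(t),t),&\Delta f(u,t)&=f(\hat x(t),u,t)-f(\hat x(t),\hat u(t),t),\\
a(t)&=g_x(\hat x(t),\hat u(t),t),&\Delta g(u,t)&=g(\hat x(t),u,t)-g(\hat x(t),\hat u(t),t).
\end{align*}
A pair $(\psi_0,\lambda)\ne0$ with $\lambda\ge0$ is a \emph{multiplier} if $\hat u(t)$ maximizes the function $\Ham(\hat x(t),\cdot,t,\psi(t),\lambda)$ over $U$ for almost all $t$, where
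\begin{equation}\label{eq:adj}
-\dot\psi=A^*(t)\psi+\lambda a(t),\qquad\psi(t_0)=\psi_0.
\end{equation}
It is \emph{abnormal} if $\lambda=0$. Let $Y$ be the fundamental matrix of $\dot y=A(t)y$ with $Y(t_0)=I$. The gradient of the functional is given by
\begin{equation}\label{eq:p}
p(T)=\int_{t_0}^TY^*(t)a(t)\dd t,\qquad \hat J_x(\tau,T)=Y^*(\tau)^{-1}\big(p(T)-p(\tau)\big).
\end{equation}
Thus $p=\hat J_x(t_0,\cdot)$, and (\ref{eq:bound}) means that $p$ is bounded. We have
$$\Delta\Ham(u,\tau,T)=\langle\hat J_x(\tau,T),\Delta f(u,\tau)\rangle+\Delta g(u,\tau),$$
and (\ref{eq:adj}) integrates to
\begin{equation}\label{eq:psi}
Y^*(t)\psi(t)=\psi_0-\lambda p(t).
\end{equation}
Two functions on $\R^n$, with values in $[-\infty,+\infty]$, describe $p$ at infinity:
$$\hl(z)=\liminf_{T\to\infty}\langle p(T),z\rangle,\qquad\hu(z)=\limsup_{T\to\infty}\langle p(T),z\rangle.$$

\begin{assumption}[on a closed convex cone $C\subset\R^n$]\label{a}
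There are arbitrarily large times $s$ with the following two properties.

(a) For all sufficiently small $\xi\in Y(s)C$, the solution of the state equation with control $\hat u$ and $x(s)=\hat x(s)+\xi$ exists in $X$ on $[s,\infty)$.

(b) The increment $R_s(\xi,T)=J(\hat u,\hat x(s)+\xi,s,T)-J(\hat u,\hat x(s),s,T)$ satisfies
$$\liminf_{\substack{\xi\to0\\ 0\ne\xi\in Y(s)C}}\ \liminf_{T\to\infty}\left(\arctan\frac{R_s(\xi,T)}{|\xi|}-\arctan\frac{\langle\hat J_x(s,T),\xi\rangle}{|\xi|}\right)\ge0.$$
\end{assumption}

\begin{rem}
Assumptions 1 and 2 of \cite{Belyakov} are (b) without the arctangents and (a), for $C=\R^n$ and almost all $s$. They imply Assumption~\ref{a}, because $\arctan$ is increasing and $1$-Lipschitz. Here we read the limit in \cite[Assumption 1]{Belyakov} as uniform in the direction. The proof there uses it in this way, and Example~\ref{ex:bil} shows that it has to.

The arctangents matter for unbounded gradients. If $\dot x=u$, $g=\ln x$, $\hat u\equiv0$ and $\hat x\equiv1$, then (b) holds, although the difference of the two quotients tends to $-\infty$. For $C=\{0\}$ the assumption is void.
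\end{rem}

\begin{prop}[Necessary conditions]\label{p:nec}
Let Assumption~\ref{a} hold on $C$.

1) If $\hat u$ is WOO, then
\begin{equation}\label{eq:Z}
\Delta g(u,\tau)\le0\quad\text{whenever }\Delta f(u,\tau)=0,
\end{equation}
and there is a multiplier such that
\begin{equation}\label{eq:W}
\limsup_{T\to\infty}\langle\psi(T),Y(T)z\rangle\ge0\quad\text{for all }z\in C\text{ with }\hl(z)>-\infty.
\end{equation}

2) If $\hat u$ is OO, then in addition
\begin{equation}\label{eq:O}
\lim_{\eps\downarrow0}\ \inf_{|\zeta-\Delta f(u,\tau)|<\eps}\ \limsup_{T\to\infty}\,\langle\hat J_x(\tau,T),\zeta\rangle+\Delta g(u,\tau)\le0
\end{equation}
for almost all $\tau$ and all $u\in U$ with $\Delta f(u,\tau)\in\inte Y(\tau)C$. For $C=\R^n$ this covers all $u\in U$.
\end{prop}
\begin{proof}See Appendix~\ref{ap:nec}.\end{proof}

Condition (\ref{eq:O}) is (\ref{eq:BO}) with the left side replaced by its lower semicontinuous envelope in the velocity. Condition (\ref{eq:W}) is a linearized relative of the condition conjectured by Shell \cite[Lecture III]{Shell}, and of those proved by Michel \cite{Michel} and Kamihigashi \cite{Kamihigashi} for reduced-form models. For bounded $p$ and $C=\R^n$ it says that $\lambda>0$ and that $\psi_0/\lambda$ lies in the convex hull of the limit points of $p$. This is the form of Khlopin's inclusion \cite{Khlopin23}, with gradients taken along $\hat x$ only.

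\begin{cor}\label{c}
If (\ref{eq:O}) holds for almost all $\tau$ and all $u\in U$, then every limit point of $(p(T),1)/|(p(T),1)|$ as $T\to\infty$ is a multiplier. In particular, (\ref{eq:bound}) follows if there is no abnormal multiplier, and (\ref{eq:cauchy}) follows if $(\psi_0,1)$ is the only multiplier up to a positive factor.
\end{cor}
\begin{proof}
Let $N_k=|(p(T_k),1)|\ge1$ and $(p(T_k),1)/N_k\to(\psi_0,\lambda)$. By (\ref{eq:p}) and (\ref{eq:psi}), $\hat J_x(\tau,T_k)/N_k\to\psi(\tau)$. If (\ref{eq:O}) holds at $(u,\tau)$, then for each $\eps>0$ there is $\zeta$ within $\eps$ of $\Delta f$ such that $\langle\hat J_x(\tau,T_k),\zeta\rangle+\Delta g\le\eps$ for large $k$. Divide by $N_k$, let $k\to\infty$, and then let $\eps\to0$. This gives $\langle\psi(\tau),\Delta f\rangle+\lambda\Delta g\le0$ at every such $(u,\tau)$. The last two claims are immediate.
\end{proof}

To say in what sense Proposition~\ref{p:nec} is final, we fix the data from which first-order conditions are built.

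\begin{defn}
A problem of the form (\ref{eq:J})--(\ref{eq:dx}), with data $\tilde f,\tilde g,\tilde X$ and the same $U,x_0,t_0$, is \emph{tangent} to the given one if $\tilde X$ contains the trajectory $\hat x$ and
\begin{align*}
(\tilde f,\tilde g)&=(f,g)&&\text{at }(\hat x(t),u,t)\text{ for all }u\in U,\ t\ge t_0,\\
(\tilde f_x,\tilde g_x)&=(f_x,g_x)&&\text{at }(\hat x(t),\hat u(t),t)\text{ for all }t\ge t_0.
\end{align*}
\end{defn}

Tangent problems share the pair $(\hat u,\hat x)$, the multipliers, the Hamiltonian along $\hat x$, and the functions $Y$ and $\hat J_x$.

\begin{prop}[Converse]\label{p:conv}
Let $(\hat u,\hat x)$ be any admissible pair satisfying (\ref{eq:Z}), and let $C$ be a closed convex cone.

1) If some multiplier satisfies (\ref{eq:W}), then $\hat u$ is WOO in a tangent problem that satisfies Assumption~\ref{a} on $C$.

2) If (\ref{eq:O}) holds for almost all $\tau$ and all $u\in U$, then $\hat u$ is OO in a tangent problem that satisfies Assumption~\ref{a} on $C=\R^n$.

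In both cases one can have $\tilde X=\R^n$ and $R_s(\xi,T)=\langle\hat J_x(s,T),\xi\rangle$ for all $s$ and all $\xi\in Y(s)C$.
\end{prop}
\begin{proof}See Appendix~\ref{ap:conv}.\end{proof}

So any condition on these data that is necessary under Assumption~\ref{a}, or under Assumptions 1 and 2 of \cite{Belyakov}, is implied by the conditions of Proposition~\ref{p:nec}. For OO we claim this only when $C=\R^n$. Proposition~\ref{p:conv} does not assert optimality in the original problem. It is in the spirit of the converse to the multiplier rule given by Gould and Tolle \cite{GT} in mathematical programming.

We now return to the original inequalities.

\begin{prop}[Exact replacement of boundedness]\label{p:exact}
Let $p:[t_0,\infty)\to\R^n$ be locally Lipschitz with $p(t_0)=0$. Consider all problems and admissible pairs that satisfy Assumption~\ref{a} on $\R^n$ and have $\hat J_x(t_0,\cdot)=p$.

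1) Inequality (\ref{eq:BW}) holds for every WOO pair in this class if and only if $\hl$ is lower semicontinuous at every $z\ne0$.

2) Inequality (\ref{eq:BO}) holds for every OO pair in this class if and only if $\hu$ is lower semicontinuous at every $z\ne0$.
\end{prop}
\begin{proof}See Appendix~\ref{ap:exact}.\end{proof}

\begin{rem}
Under (\ref{eq:bound}) both functions are Lipschitz, which recovers \cite[Proposition 3.1]{Belyakov}. For $n=1$ both are continuous away from zero by homogeneity, so (\ref{eq:bound}) can simply be deleted. For $n=2$ the two properties are independent. The curve $p(T)=(-T^2,T\sin T)$ has only the first, and $p(T)=(-T\sin^2T,0)$ has only the second.
\end{rem}

Instead of restricting the gradient, one can restrict the control.

\begin{defn}
The control $\hat u$ is \emph{nonsingular} if, for each abnormal multiplier and almost all $\tau$, we have $\langle\psi(\tau),\Delta f(u,\tau)\rangle<0$ for every $u\in U$ with $\Delta f(u,\tau)\ne0$. The null set may depend on the multiplier.
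\end{defn}

Nothing is required of normal multipliers. The property holds if there are no abnormal multipliers, if $n=1$, or if the sets $f(\hat x(t),U,t)$ are strictly convex bodies in $\R^n$.

\begin{prop}[Nonsingular controls]\label{p:nonsing}
Let $\hat u$ be nonsingular, and let Assumption~\ref{a} hold on each ray $C=\{\alpha z:\alpha\ge0\}$ separately.

1) If $\hat u$ is WOO, then (\ref{eq:BW}) holds.

2) If $\hat u$ is OO, then (\ref{eq:O}) holds for almost all $\tau$ and all $u\in U$, and every sequence $T_k\to\infty$ has a subsequence along which (\ref{eq:BO}) holds. If moreover $n\le2$, then (\ref{eq:BO}) holds as it stands.
\end{prop}
\begin{proof}See Appendix~\ref{ap:exact}.\end{proof}

\section{Examples}

In all examples $t_0=0$, $x_0=0$ and $X=\R^n$.

\begin{exmp}[a singular control, $n=2$]\label{ex:bil}
Consider
$$\int_0^\infty(u-x_2)\dd t\to\max,\qquad\dot x_1=u,\quad\dot x_2=ux_1,\quad u\in[0,1].$$
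Take $\hat u\equiv0$. Since $x_2=x_1^2/2$, we have $\Delta J(T)=x_1(T)-\frac12\int_0^Tx_1^2\dd t$. This tends to $-\infty$ for every nonzero control. That is clear if the nondecreasing function $x_1$ has a finite positive limit, and otherwise it follows from $\int_0^Tx_1^2\dd t\ge x_1(T)^3/3$. So $\hat u$ is OO.

Under $\hat u$ the functional is linear in the state, so Assumption~\ref{a} holds on $\R^2$, with $p(T)=(0,-T)$. But $\Delta\Ham(u,\tau,T)=u$, and both (\ref{eq:BW}) and (\ref{eq:BO}) fail at every $\tau$. Condition (\ref{eq:O}) holds, as one sees from $\zeta=(u,\eps/2)$. Condition (\ref{eq:W}) holds with $\psi_0=(0,-1)$ and $\lambda=0$.

Now replace $x_2$ in the integrand by the $C^1$ function
$$\varphi(x)=(4x_2-x_1^2)_+^2\,(x_1^2-x_2)_+^2.$$
Along trajectories $\varphi=x_1^8/4$, so $\hat u$ is OO by the same argument. On each ray $\varphi$ vanishes near the origin. Hence Assumption~\ref{a} holds on each ray, even without the arctangents, and $\hat J_x\equiv0$. Still $\Delta\Ham=u$. For singular controls, uniformity in the direction is therefore needed even under (\ref{eq:bound}).
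\end{exmp}

\begin{exmp}[a nonsingular control, $n=3$]
Consider the linear autonomous problem
\begin{gather*}
\int_0^\infty(u-x_1+x_2-x_3)\dd t\to\max,\qquad u\in[0,1],\\
\dot x_1=x_1+u,\qquad\dot x_2=x_2-x_3+u,\qquad\dot x_3=x_2+x_3.
\end{gather*}
Assumption~\ref{a} holds on $\R^3$ by linearity. The impulse response of the system is $e^t(1,\cos t,\sin t)$. With $\hat u\equiv0$ and $k(t)=1-e^t(1-\cos t)$ we get
$$\Delta\Ham(u,\tau,T)=u\,k(T-\tau),\qquad\Delta J(T)=\int_0^Tk(T-t)u(t)\dd t.$$
If $u$ is not almost everywhere zero on $[0,s]$, then for $T\ge s$
$$\Delta J(T)\le T-e^T\int_0^se^{-t}\big(1-\cos(T-t)\big)u(t)\dd t.$$
The integral is a positive continuous periodic function of $T$. Thus $\Delta J(T)\to-\infty$, and $\hat u$ is OO. It is nonsingular, because the switching function $e^{-t}\langle\psi_0,(1,\cos t,-\sin t)\rangle$ of an abnormal multiplier has isolated zeros. Yet $\limsup_T\Delta\Ham(1,\tau,T)=1$ for every $\tau$. The bound $n\le2$ in Proposition~\ref{p:nonsing} is therefore sharp.
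\end{exmp}

\begin{exmp}[limits of gradients lose information]
Let $p(t)=(t\sin t,\sin^2t)$ and consider
$$\int_0^\infty\big(\langle\dot p(t),x\rangle+u\sin^2t\big)\dd t\to\max,\qquad\dot x_1=\phi(x,u,t),\quad\dot x_2=u\in[0,1],$$
where $\phi$ is smooth and $\phi(0,u,t)=\phi(x,0,t)=0$. Under $\hat u\equiv0$ the functional is linear in the initial state, with gradient $p(T)$. Every limit point of $(p(T),1)/|(p(T),1)|$ has second coordinate zero, and so is a multiplier. The test of Corollary~\ref{c} is passed, and \cite{Belyakov} does not apply. However, $\hu(z)=+\infty$ for $z_1\ne0$, and $\hu(0,z_2)=\max\{z_2,0\}$. The left side of (\ref{eq:O}) equals $u$, so $\hat u$ is not OO, whatever $\phi$ is.

The same curve shows that (\ref{eq:W}) cannot be reduced to the convex hull of the limit gradients. Take $\dot x=u\in[-1,1]^2$, $g=\langle\dot p,x\rangle+\langle p,u\rangle-u_2/2$ and $\hat u\equiv0$. Up to a factor, the only multiplier is $\psi_0=(0,1/2)$, $\lambda=1$, and it satisfies (\ref{eq:W}) on $\R^2$. By Proposition~\ref{p:conv}, $\hat u$ is WOO in a tangent problem whose gradient is $p(T)$ at every initial state. But all limit points of $p$ lie in $\R\times\{0\}$.\footnote{In particular, the inclusion of \cite[Theorem 4.1]{Khlopin23}, as stated in the preprint of October 2020, needs a further hypothesis when the gradients are unbounded. Our proofs do not use it.}
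\end{exmp}

\begin{exmp}[{the oscillator of \cite[Example 4.3]{Belyakov}}]
Let $\dot x_1=x_2$, $\dot x_2=u-x_1$, $g=x_2+bu$, with $|u|\le1$ and $0<b<1$. Here $p(T)=(\cos T-1,\sin T)$ is bounded, and
$$\Delta\Ham(u,\tau,T)=(u-\hat u(\tau))(\sin(T-\tau)+b).$$
Every control satisfies (\ref{eq:BW}). The normal maximum principle admits $\hat u(t)=\operatorname{sign}(b+r\sin(t+\phi))$ for every $r=|\psi_0+(1,0)|$. Condition (\ref{eq:W}) requires $\lambda>0$ and $r\le1$, as does the inclusion of \cite{Khlopin23}. So it is stronger than (\ref{eq:BW}) and the maximum principle together, even under (\ref{eq:bound}).
\end{exmp}

\appendix

\section{Proof of Proposition \ref{p:nec}}\label{ap:nec}

Define $w=(v,c)$, with values in $\R^{n+1}$, by
$$v(u,t)=Y(t)^{-1}\Delta f(u,t),\qquad c(u,t)=\Delta g(u,t)-\langle p(t),v(u,t)\rangle,$$
and introduce the convex cones
$$B=\{z:\hl(z)>-\infty\},\qquad G=\{(z,\gamma):\hu(z)+\gamma\le0\}.$$
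Formulas (\ref{eq:p}) and (\ref{eq:psi}) give the following reformulations, which are used in all the appendices.
\begin{itemize}
\item $\Delta\Ham(u,\tau,T)=\langle p(T),v(u,\tau)\rangle+c(u,\tau)$.
\item A nonzero $\pi=(\psi_0,\lambda)$ with $\lambda\ge0$ is a multiplier if and only if $\langle\pi,w(u,t)\rangle\le0$ for almost all $t$ and all $u$.
\item If $\lambda>0$, then (\ref{eq:W}) means $\langle\psi_0,z\rangle\ge\lambda\hl(z)$ on $C$. If $\lambda=0$, it means $\langle\psi_0,z\rangle\ge0$ on $C\cap B$.
\item Condition (\ref{eq:O}) means $w(u,\tau)\in\cl G$.
\end{itemize}

Fix a dense sequence $u_1,u_2,\dots$ in $U$. We shall also use the following \emph{selection principle}, a consequence of the von Neumann--Aumann selection theorem and Lusin's theorem. Let $M\subset[t_0,\infty)\times U$ be Lebesgue$\,\otimes\,$Borel measurable, with a projection on the time axis that is not null. Then there are a compact set $E$ of positive measure and a control $u(\cdot)$, equal to $\hat u$ off $E$, such that $(t,u(t))\in M$ on $E$.

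Let $s$ be one of the times in Assumption~\ref{a}. For a control that equals $\hat u$ after $s$ and has a trajectory $x$ on $[t_0,s]$, put
$$W(u)=(z,\gamma),\qquad z=Y(s)^{-1}(x(s)-\hat x(s)),\qquad\gamma=\Delta J(s)-\langle p(s),z\rangle.$$

\begin{lem}\label{l:tail}
For all $L,\eps>0$ there is $\delta>0$ with the following property. If $W(u)=(z,\gamma)$, $z\in C$, $|z|<\delta$ and $|\rho|\le L|z|$, then $u$ is admissible, and for all sufficiently large $T$
$$\langle p(T),z\rangle\ge\rho\quad\Longrightarrow\quad\Delta J(T)\ge\gamma+\rho-\eps|z|.$$
\end{lem}
\begin{proof}
The case $z=0$ is trivial. Let $\xi=Y(s)z\ne0$. Admissibility is part (a) of the assumption. For $T\ge s$,
$$\Delta J(T)=\gamma+\langle p(s),z\rangle+R_s(\xi,T),\qquad\langle p(T),z\rangle=\langle p(s),z\rangle+\langle\hat J_x(s,T),\xi\rangle.$$
Put $\rho'=\rho-\langle p(s),z\rangle$. Then $|\rho'|\le L'|\xi|$, where $L'$ depends only on $L$ and $s$. Let $\eps'=\eps/\|Y(s)\|$ and
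$$\eta=\min_{|\beta|\le L'}\big(\arctan\beta-\arctan(\beta-\eps')\big)>0.$$
For small $\xi$, the difference of arctangents in (b) exceeds $-\eta$ for all large $T$. For these $T$, the inequality $\langle\hat J_x(s,T),\xi\rangle\ge\rho'$ implies $R_s(\xi,T)\ge\rho'-\eps'|\xi|$, which gives the claim.
\end{proof}

We need the finite horizon maximum principle in the following form, see \cite[Theorem 6.2.1]{Vinter}. Restrict the controls on $[t_0,s]$ by $u(t)\in\{\hat u(t),u_1,\dots,u_k\}$. Adjoin the running payoff to the state, and let $e(u)\in\R^{n+1}$ be the endpoint of the extended trajectory. Suppose that $\hat u$ maximizes $\langle l,e(u)\rangle$ subject to $e(u)-e(\hat u)\in Q$, where $Q$ is a closed convex cone, among controls with uniformly close extended trajectories. Then there are $\nu\ge0$, $\lambda\in\R$ and a solution $\psi$ of (\ref{eq:adj}) such that:
\begin{itemize}
\item $(\nu,\psi(s),\lambda)\ne0$;
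\item $\hat u(t)$ maximizes the Hamiltonian over the restricted set for almost all $t\le s$;
\item the linear form $(\psi(s),\lambda)-\nu l$ is nonnegative on $Q$.
\end{itemize}

\begin{lem}\label{l:sep}
Let Assumption~\ref{a} hold on $C$, and let $\TT\subset[t_0,\infty)$ be unbounded. Suppose that $\liminf_{\TT\ni T\to\infty}\Delta J(T)\le0$ for every admissible control. Then some multiplier is nonnegative on
$$D=\Big\{(z,\gamma):z\in C,\ \liminf_{\TT\ni T\to\infty}\langle p(T),z\rangle+\gamma>0\Big\}.$$
\end{lem}
\begin{proof}
\textbf{A cone that cannot be reached.} Fix a time $s$ from Assumption~\ref{a} and points $(z_i,\gamma_i)\in D$, $i=1,\dots,k$. Let $D_0$ be the closed convex cone they generate. Choose $\mu>0$ and $T_1\in\TT$ such that
\begin{equation}\label{eq:mu}
\langle p(T),z_i\rangle+\gamma_i\ge\mu\quad\text{for all }i\text{ and all }T\in\TT,\ T\ge T_1.
\end{equation}
Take a nonzero point $(z,\gamma)=\sum\theta_i(z_i,\gamma_i)$ of $D_0$, where $\theta_i\ge0$, and put
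$$\theta=\sum\theta_i>0,\qquad\rho=\inf\{\langle p(T),z\rangle:T\in\TT,\ T\ge T_1\}.$$
Then $z\in C$, $\rho+\gamma\ge\mu\theta$, and $|z|\le L_1\theta$ with $L_1=1+\max|z_i|$.

By Carath\'eodory's theorem, $z$ is a nonnegative combination of a linearly independent subset of the $z_i$. There are finitely many such subsets, so the coefficients sum to at most $L_0|z|$, with $L_0$ independent of $z$. Hence (\ref{eq:mu}) gives
$$-L_0|z|\max|\gamma_i|\le\rho\le|p(T_1)|\,|z|.$$
So Lemma~\ref{l:tail} applies with a fixed $L$ and $\eps=\mu/(2L_1)$. If $W(u)=(z,\gamma)$ and $|z|<\delta$, it yields $\Delta J(T)\ge\mu\theta/2$ for all large $T\in\TT$, contrary to the hypothesis. Thus $W(u)\in D_0$ and $|W(u)|<\delta$ imply $W(u)=0$.

\textbf{Finite horizon.} Let $\ell=(p(T_1),1)$, which is positive on $D_0\setminus\{0\}$. By the first step, $\hat u$ locally maximizes $\langle\ell,W(u)\rangle$ subject to $W(u)\in D_0$. We have $W(u)=S(e(u)-e(\hat u))$ for an invertible linear map $S$, and (\ref{eq:psi}) says that $S^*(\psi_0,\lambda)=(\psi(s),\lambda)$. Apply the maximum principle with $l=S^*\ell$ and $Q=S^{-1}D_0$. We obtain $\pi=(\psi_0,\lambda)$ and $\nu\ge0$, not both zero, such that $\pi-\nu\ell$ is nonnegative on $D_0$. If $\pi=0$, this forces $\nu=0$. So we may take $|\pi|=1$, and
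$$\langle\pi,(z_i,\gamma_i)\rangle\ge0,\qquad\langle\pi,w(u_j,t)\rangle\le0\ \text{ a.e. on }[t_0,s],\qquad i,j\le k.$$

\textbf{Infinite horizon.} As in \cite{Halkin}, we conclude by compactness. Each of the last inequalities defines a closed subset of the unit sphere. Let the point of $D$, the index $j$ and the time $s$ vary. We have shown that these subsets have the finite intersection property, so they have a common point $\pi$. Since $(0,1)\in D$, its last coordinate is nonnegative. By continuity of $w$ in $u$, it is a multiplier.
\end{proof}

\subsection{Main proof}

\textbf{Part 1.} If (\ref{eq:Z}) fails, apply the selection principle to the set $\{\Delta f=0,\ \Delta g>0\}$. The resulting control has trajectory $\hat x$, and $\Delta J(T)$ is a positive constant for large $T$. This contradicts WOO.

Next take the multiplier of Lemma~\ref{l:sep} with $\TT=[t_0,\infty)$. If $z\in C\cap B$ and $\beta<\hl(z)$ is real, then $(z,-\beta)\in D$, so $\langle\psi_0,z\rangle\ge\lambda\beta$. This gives (\ref{eq:W}).

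\textbf{Part 2.} Let $\tau>t_0$ be a Lebesgue point of all the functions $w(u_j,\cdot)$, at which (\ref{eq:Z}) holds and $w(\cdot,\tau)$ is continuous. Almost every $\tau$ is of this kind. By density it suffices to prove that $(v,c)=w(u_j,\tau)$ lies in $\cl G$ whenever $v\in\inte C$. For $v=0$ this is (\ref{eq:Z}), so let $v\ne0$.

Take $s>\tau$ from Assumption~\ref{a}. Let $u^\alpha$ equal $u_j$ on $(\tau-\alpha,\tau]$ and $\hat u$ elsewhere. For small $\alpha$ its trajectory $x$ exists on $[t_0,s]$, and $x-\hat x=O(\alpha)$ uniformly, by Gronwall's inequality. Put
\begin{align*}
r_f&=f(x,u^\alpha,t)-f(\hat x,u^\alpha,t)-A(x-\hat x),\\
r_g&=g(x,u^\alpha,t)-g(\hat x,u^\alpha,t)-\langle a,x-\hat x\rangle.
\end{align*}
Differentiating $z(t)=Y(t)^{-1}(x(t)-\hat x(t))$ and $\Delta J(t)-\langle p(t),z(t)\rangle$, we find
$$W(u^\alpha)=\int_{\tau-\alpha}^\tau w(u_j,t)\dd t+\int_{t_0}^s\big(Y^{-1}r_f,\ r_g-\langle p,Y^{-1}r_f\rangle\big)\dd t.$$
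The quotients $r_f/\alpha$ and $r_g/\alpha$ are bounded and tend to zero almost everywhere. Therefore
$$W(u^\alpha)=(z_\alpha,\gamma_\alpha)=\alpha(v,c)+o(\alpha).$$

Suppose that $(v,c)\notin\cl G$. Then there is $\mu>0$ such that $(z_\alpha,\gamma_\alpha-\mu\alpha)\notin G$ for small $\alpha$. In other words, $\hu(z_\alpha)>\rho_\alpha:=\mu\alpha-\gamma_\alpha$. For small $\alpha$ we also have $z_\alpha\in C$, $|z_\alpha|\le2|v|\alpha$, and $|\rho_\alpha|\le L|z_\alpha|$ with a fixed $L$, because $v\ne0$. Lemma~\ref{l:tail} with $\eps=\mu/(4|v|)$ shows that, for a fixed small $\alpha$, we have $\Delta J(T)\ge\mu\alpha/2$ for arbitrarily large $T$. This contradicts OO.\qed

\section{Proof of Proposition \ref{p:conv}}\label{ap:conv}

The tangent problem is linear under $\hat u$. Other controls act only inside a shrinking tube around $\hat x$, and any motion they cause produces a higher-order drift in a direction $d\in\R^{n+1}$, chosen below. In part 2 we take $C=\R^n$.

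\textbf{Construction.} Put
$$\sigma(t)=1+\int_{t_0}^t(1+|\dot p(t')|)\dd t',\qquad\chi(z,t)=\big(1-\sigma(t)^4|z|^2\big)_+^2.$$
Then $\sigma$ increases to infinity and $|p|\le\sigma$. With $z=Y(t)^{-1}(x-\hat x(t))$, define on $\tilde X=\R^n$
\begin{align*}
(V,\Gamma)&=\chi(z,t)\big(w(u,t)+|z|^2|v(u,t)|\,d\big)\in\R^n\times\R,\\
\tilde f&=f(\hat x,\hat u,t)+A(x-\hat x)+YV,\\
\tilde g&=g(\hat x,\hat u,t)+\langle a,x-\hat x\rangle+\langle p,V\rangle+\Gamma-2\sigma\dot\sigma\dist^2(z,C).
\end{align*}
The functions $\chi$ and $\dist^2(\cdot,C)$ are $C^1$ in $z$, so these data have the regularity required in Section 2. At $z=0$ we have $(V,\Gamma)=w$. For $u=\hat u(t)$ we have $(V,\Gamma)=0$ for all $z$. Hence the problem is tangent to the given one. Under $\hat u$ the variable $z$ is constant, and for $z\in C$
$$R_s(Y(s)z,T)=\langle p(T)-p(s),z\rangle=\langle\hat J_x(s,T),Y(s)z\rangle.$$
So Assumption~\ref{a} holds in the form claimed.

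\textbf{Trajectories.} Take any admissible control of the new problem. Then $\dot z=V$ and $z(t_0)=0$. Let $\gamma(T)=\int_{t_0}^T\Gamma\dd t$ and $\kappa(T)=\int_{t_0}^T\chi|z|^2|v|\dd t$. Since $\langle a,x-\hat x\rangle=\langle\dot p,z\rangle$, we have
\begin{gather}
\Delta J(T)=\langle p(T),z(T)\rangle+\gamma(T)-\int_{t_0}^T2\sigma\dot\sigma\dist^2(z,C)\dd t,\label{eq:DJ}\\
(z(T),\gamma(T))=\int_{t_0}^T\chi\,w(u(t),t)\dd t+\kappa(T)\,d.\label{eq:rep}
\end{gather}
One of two cases occurs.
\begin{itemize}
\item[(i)] $|z(t)|<\sigma(t)^{-2}$ for all $t$. Then $z(T)\to0$ and $\langle p(T),z(T)\rangle\to0$.
\item[(ii)] $|z(t_1)|\ge\sigma(t_1)^{-2}$ for some $t_1$. Then $\chi(z(t_1),t)=0$ for all $t\ge t_1$. By uniqueness of solutions, $(z,\gamma)$ equals a constant $(z_\infty,\gamma_\infty)$ after $t_1$.
\end{itemize}
If $z_\infty\notin C$ in case (ii), the integral in (\ref{eq:DJ}) grows like $\sigma(T)^2$, and $\Delta J(T)\to-\infty$. So we may assume $z_\infty\in C$.

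If $\kappa\equiv0$, then $|z|^2\dot z=0$ almost everywhere, so $z\equiv0$. Then $v(u(t),t)=\dot z=0$ almost everywhere, and $\Delta J(T)=\int_{t_0}^T\Delta g\dd t\le0$ by (\ref{eq:Z}). So we may also assume that $\kappa(T)\ge\kappa_0>0$ for all large $T$.

\textbf{Part 1, normal multiplier.} Let $\lambda=1$ and take $d=0$. By (\ref{eq:rep}), $\gamma\le-\langle\psi_0,z\rangle$, so $\Delta J(T)\le\langle p(T)-\psi_0,z(T)\rangle$. In case (i) the right side tends to zero. In case (ii) its lower limit is $\hl(z_\infty)-\langle\psi_0,z_\infty\rangle$, which is nonpositive by (\ref{eq:W}).

\textbf{Part 1, abnormal multiplier.} Take $d=(-\psi_0,0)$. By (\ref{eq:rep}), we have $\langle\psi_0,z(T)\rangle\le-\kappa_0|\psi_0|^2$ for large $T$. This excludes case (i). In case (ii), condition (\ref{eq:W}) forces $\hl(z_\infty)=-\infty$, so $\liminf\Delta J(T)=-\infty$.

\textbf{Part 2.} Take $d$ in the relative interior $\ri G$. Since $G$ is a convex cone, $\ri G+\cl G\subset G$, see \cite[Theorem 6.1]{Rock}. Thus the closed set $F=\kappa_0d+\cl G$ is contained in $G$. By (\ref{eq:O}), the integral in (\ref{eq:rep}) lies in $\cl G$. Hence $(z(T),\gamma(T))\in F$ for large $T$.

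In case (ii), $\limsup\Delta J(T)=\hu(z_\infty)+\gamma_\infty\le0$. In case (i), $\limsup\Delta J(T)=\limsup\gamma(T)$. Suppose that $\gamma(T_k)\ge\beta>0$ along a sequence $T_k\to\infty$. Since $(0,-1)\in G$, we have $(z(T_k),\beta)\in F$. In the limit $(0,\beta)\in F\subset G$, which is impossible because $\hu(0)=0$.\qed

\section{Proofs of Propositions \ref{p:exact} and \ref{p:nonsing}}\label{ap:exact}

\begin{proof}[Proof of Proposition \ref{p:exact}]
We first show that $\hl$ fails to be lower semicontinuous exactly at the points of $B\setminus\inte B$. It fails at those points, because they are limits of points where $\hl=-\infty$. Outside $B$ semicontinuity is trivial. Let $z_0\in\inte B$ and $\beta<\hl(z_0)$. For a suitable $T_1$, the function $z\mapsto\inf_{T\ge T_1}\langle p(T),z\rangle$ exceeds $\beta$ at $z_0$. It is concave and finite on $B$, hence continuous at $z_0$, and it does not exceed $\hl$. So $\hl>\beta$ near $z_0$.

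\textbf{Sufficiency.} Where $v(u,\tau)=0$, both inequalities follow from (\ref{eq:Z}). Let $v=v(u,\tau)\ne0$. If $\hu$ is lower semicontinuous at $v$, then $(v,c)\in\cl G$ implies $\hu(v)+c\le0$, which is (\ref{eq:BO}).

For part 1, take the multiplier of Proposition~\ref{p:nec}. If $\lambda=1$, then $\hl(v)+c\le\langle\psi_0,v\rangle+c\le0$. If $\lambda=0$, then $\psi_0\ne0$ is nonnegative on $B$, and so positive on $\inte B$. By semicontinuity, $\inte B$ contains $B\setminus\{0\}$. Since $\langle\psi_0,v\rangle\le0$, we get $\hl(v)=-\infty$. In both cases (\ref{eq:BW}) holds.

\textbf{Necessity.} For $z_0\ne0$ and $\gamma_0\in\R$, consider the problem on $X=\R^n$ with
$$U=[0,1],\qquad f=uz_0,\qquad g=\langle\dot p(t),x\rangle+u\big(\gamma_0+\langle p(t),z_0\rangle\big),$$
and let $\hat u\equiv0$. Its gradient is $p$, we have $w(u,t)=u(z_0,\gamma_0)$, and (\ref{eq:Z}) holds.

If $\hu$ is not lower semicontinuous at $z_0$, choose $\gamma_0$ with $(z_0,\gamma_0)\in\cl G\setminus G$. Then (\ref{eq:O}) holds, while (\ref{eq:BO}) fails for $u=1$ and all $\tau$.

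If $\hl$ is not lower semicontinuous at $z_0$, then $z_0\in B\setminus\inte B$. A supporting hyperplane gives $\psi_0\ne0$ that is nonnegative on $B$ and vanishes at $z_0$. So $(\psi_0,0)$ is a multiplier satisfying (\ref{eq:W}). If $\gamma_0>-\hl(z_0)$, then (\ref{eq:BW}) fails for $u=1$ and all $\tau$.

In each case Proposition~\ref{p:conv} gives a problem of the class, with the same $\Delta\Ham$, in which $\hat u$ is optimal in the required sense.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:nonsing}]
\textbf{An integrated inequality.} Condition (\ref{eq:Z}) holds by Proposition~\ref{p:nec}. Let $\TT$ be as in Lemma~\ref{l:sep}, let $u(\cdot)$ be a control, and let $E$ be bounded and measurable. We claim that $(\bar v,\bar c)=\int_Ew(u(t),t)\dd t$ satisfies
\begin{equation}\label{eq:int}
\liminf_{\TT\ni T\to\infty}\langle p(T),\bar v\rangle+\bar c\le0.
\end{equation}
Suppose not, and apply Lemma~\ref{l:sep} with $C=\{\alpha\bar v:\alpha\ge0\}$. For small $\eps>0$ the point $(\bar v,\bar c-\eps)$ lies in $D$. So some multiplier satisfies
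$$\lambda\eps\le\int_E\langle\pi,w(u(t),t)\rangle\dd t,$$
and the integrand is nonpositive. Hence $\lambda=0$ and $\langle\psi_0,v\rangle=0$ almost everywhere on $E$. By nonsingularity, $v=0$ almost everywhere on $E$. Then $\bar v=0$, and $\bar c\le0$ by (\ref{eq:Z}), so (\ref{eq:int}) holds after all.

\textbf{Part 1.} The set of $(t,u)$ at which (\ref{eq:BW}) fails is the union of the measurable sets
$$M_k=\{(t,u):\langle p(T),v(u,t)\rangle+c(u,t)\ge1/k\text{ for all }T\ge t_0+k\}.$$
If the projection of some $M_k$ were not null, the selection principle would give a violation of (\ref{eq:int}) with $\TT=[t_0,\infty)$.

\textbf{Part 2.} Now every unbounded $\TT$ is allowed, so (\ref{eq:int}) gives $(\bar v,\bar c)\in G$. Take $u\equiv u_j$, and let $E$ shrink to a Lebesgue point $\tau$. This gives $w(u_j,\tau)\in\cl G$, and (\ref{eq:O}) follows by density.

Given $T_k\to\infty$, pass to a subsequence along which $(p(T_k),1)/|(p(T_k),1)|$ tends to some $\pi=(\psi_0,\lambda)$. By the proof of Corollary~\ref{c}, $\langle\pi,w(u,\tau)\rangle\le0$ wherever (\ref{eq:O}) holds. At a time $\tau$ where (\ref{eq:Z}) and (\ref{eq:O}) hold, we have along this subsequence:
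\begin{itemize}
\item if $\lambda>0$, then $\Delta\Ham\to\langle\pi,w\rangle/\lambda\le0$;
\item if $v=0$, then $\Delta\Ham=c\le0$;
\item if $\lambda=0$ and $\langle\psi_0,v\rangle<0$, then $\Delta\Ham\to-\infty$.
\end{itemize}
By nonsingularity these cases cover all $u$, for $\tau$ outside a null set that depends only on $\pi$. This proves the statement about subsequences.

Finally let $n\le2$. The vectors $\psi_0$ of abnormal multipliers form, together with zero, a closed convex cone in $\R^n$. In this dimension such a cone is finitely generated. Outside the union of the null sets of its nonzero generators, $\langle\psi_0,v(u,\tau)\rangle<0$ for all abnormal multipliers and all $u$ with $v(u,\tau)\ne0$. So the exceptional set no longer depends on $\pi$. For $\tau$ outside it and any $u$, apply the three cases to a sequence that attains the upper limit in (\ref{eq:BO}).
\end{proof}

\begin{thebibliography}{99}

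\bibitem{Aseev23} S.~M. Aseev. Necessary conditions for the optimality and sustainability of solutions in infinite-horizon optimal control problems. \emph{Mathematics}, 11(18):3851, 2023.

\bibitem{AK} S.~M. Aseev and A.~V. Kryazhimskiy. The Pontryagin maximum principle and transversality conditions for a class of optimal control problems with infinite time horizons. \emph{SIAM J. Control Optim.}, 43(3):1094--1119, 2004.

\bibitem{AV} S.~M. Aseev and V.~M. Veliov. Needle variations in infinite-horizon optimal control. \emph{Contemp. Math.}, 619:1--17, 2014.

\bibitem{Belyakov} A.~O. Belyakov. Necessary conditions for infinite horizon optimal control problems revisited. arXiv:1512.01206, 2015.

\bibitem{BelyakovSuff} A.~O. Belyakov. On a sufficient condition for infinite horizon optimal control problems. arXiv:1909.07379, 2019.

\bibitem{GT} F.~J. Gould and J.~W. Tolle. A necessary and sufficient qualification for constrained optimization. \emph{SIAM J. Appl. Math.}, 20(2):164--172, 1971.

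\bibitem{Halkin} H.~Halkin. Necessary conditions for optimal control problems with infinite horizons. \emph{Econometrica}, 42(2):267--272, 1974.

\bibitem{Kamihigashi} T.~Kamihigashi. Necessity of transversality conditions for infinite horizon problems. \emph{Econometrica}, 69(4):995--1012, 2001.

\bibitem{Khlopin17} D.~V. Khlopin. On transversality condition for overtaking optimality in infinite horizon control problem. arXiv:1704.03053, 2017.

\bibitem{Khlopin23} D.~V. Khlopin. Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions. arXiv:1910.12092, version of October 2020.

\bibitem{Michel} P.~Michel. Some clarifications on the transversality condition. \emph{Econometrica}, 58(3):705--723, 1990.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Shell} K.~Shell. Applications of Pontryagin's maximum principle to economics. In \emph{Mathematical Systems Theory and Economics I}, pages 241--292. Springer, Berlin, 1969.

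\bibitem{Vinter} R.~Vinter. \emph{Optimal Control}. Birkh\"auser, Boston, 2000.

\end{thebibliography}

\end{document}
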